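# Solving Non-Linear Monotone Equations From Inexact Residual Directions: Upper and Lower Bounds With and Without Convex Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the spectral gradient projection method of Zheng, Yang and Liang, the acceptance test and the separating hyperplane use the residual only through its direction. We study what can be achieved for Lipschitz monotone equations when only this direction is observed, with an adversarial angular error of at most $\varphi<\pi/2$. Without constraints, a deterministic derivative free method reaches the normalized residual $\varepsilon$ with $(2/(\varepsilon\cos\varphi))^{C/\cos\varphi}$ observations in every dimension, where $C$ is an absolute constant. In high dimension, every randomized method needs at least a constant times $\varepsilon^{-\pi/(\pi-2\varphi)}$ observations. Hence the optimal exponent has order $1/\cos\varphi$. For affine monotone equations it equals $\pi/(\pi-2\varphi)$. With a convex constraint, the best accuracy attainable at a cost independent of the dimension has order $\sin\varphi$. Below this level, a single linear inequality forces exponentially many observations.

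**INDEX TERMS** Monotone equations, derivative free method, projection method, inexact directions, oracle complexity, fractional integral.

## I. INTRODUCTION

We consider the problem

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz and $\Omega$ is closed and convex. A solution lies within distance $R$ of the starting point, and we seek $x\in\Omega$ with $\|F(x)\|\le\varepsilon LR$.

Solodov and Svaiter [2] solved monotone equations by projecting onto separating hyperplanes. Their scheme was combined with spectral steps in [3] and extended to convex constraints in [4]. Zheng, Yang and Liang [1] modified the spectral parameter and the line search, and proved that $\liminf\|F(x_k)\|=0$. Their line search tests the cosine of the angle between $F(x_k)$ and the residual at the trial point. Their hyperplane is determined by the direction of the latter residual. Residual lengths enter only through the length of the trial step. This suggests asking how far their result extends if lengths are never observed and directions are observed only roughly.

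If $\Omega=\mathbb R^n$ and the values of $F$ are exact, anchoring methods need about $1/\varepsilon$ evaluations [5], [6]. For inexact values, the usual model is a relative error $\|\widetilde F-F\|\le\delta\|F\|$. In minimization this model goes back to Polyak [7], and related angle conditions are surveyed in [8]. For equations, the closest result that we know is due to Vasin et al. [9]. They show that the extragradient method converges linearly for an $m$-quasi-strongly monotone operator when $\delta$ is at most of order $\sqrt{m/L}$. Random multiplicative noise is studied in [10].

The tolerance in [9] vanishes as the problem becomes ill conditioned. Moreover, a relative error still reveals $\|F(x)\|$ up to a fixed factor. In our model the angular error is fixed, possibly $89^\circ$, and the hidden lengths may vary by a factor $1/\varepsilon$ during a run. We know of no earlier dimension-free guarantee of arbitrary accuracy in this model.

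In this paper, we prove three results.

1. If $\Omega=\mathbb R^n$, the complexity is polynomial in $1/\varepsilon$ for every $\varphi<\pi/2$. Its exponent lies between $\pi/(\pi-2\varphi)$ and $C/\cos\varphi$, and these bounds differ by at most an absolute factor.
2. If in addition $F$ is affine, the exponent is exactly $\pi/(\pi-2\varphi)$.
3. For general $\Omega$, a fixed-step scheme of the type used in [1] reaches every accuracy $\varepsilon\ge12\sin\varphi$. For $\varepsilon<(\sin\varphi)/10$, every method needs a number of observations exponential in $n$ in the worst case.

The main new step is Lemma 5. It weights the monotonicity inequalities by the hidden lengths in such a way that only the odd part of a fractional derivative remains, and this part is small.

The other tools have known sources. Summing monotonicity inequalities over pairs of times is the idea behind the multipliers of Zames and Falb [11]. Our memory kernel is that of a tempered fractional integral [12]. Lemma 4 is a commutator estimate of the type proved by Calderón [13] and Murray [14]. We prove it by the usual paraproduct decomposition, because we need a vector-valued version with a controlled constant. The unconstrained lower bound follows Nemirovsky's route through polynomial approximation [15]. It uses an inequality of Szegő's type [16] and a reduction of randomized methods to Krylov spaces in the spirit of [17], [18].

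Section II presents the model and the algorithm, and Section III gives the upper bounds. Section IV contains the lower bounds and an application. Section V concludes, and the longer proofs are in Section VI. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. The letter $C$ denotes absolute constants that may change from line to line, and

$$\alpha_\varphi=1-2\varphi/\pi .$$

## II. ALGORITHM

**Definition 1:** Let $0\le\varphi<\pi/2$. When called at $x\in\mathbb R^n$, a *$\varphi$-oracle* returns $u=0$ if $F(x)=0$. Otherwise it returns a unit vector $u$ with

$$\langle u,F(x)\rangle\ge\cos\varphi\,\|F(x)\|. \tag{2}$$

The answer may be chosen adversarially and may depend on all previous calls. The cost of a method is its number of calls.

For $\alpha\in(0,1)$ and $\mu>0$, define on $\tau>0$

$$\kappa(\tau)=\frac{\tau^{\alpha-1}e^{-\mu\tau}}{\Gamma(\alpha)},\qquad \ell(\tau)=\frac{\alpha\,\tau^{-1-\alpha}}{\Gamma(1-\alpha)},$$

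and put $\kappa=0$ elsewhere. We use the classical identities

$$\widehat\kappa(\xi)=(\mu+i\xi)^{-\alpha},\qquad \int_0^\infty\ell(\tau)(1-e^{-\zeta\tau})\,d\tau=\zeta^\alpha\quad(\operatorname{Re}\zeta\ge0). \tag{3}$$

The following method keeps a fractional memory of directions, and we call it FMD. It does not use $L$.

**Algorithm FMD**

*Step 1 (Initialization):* Take $x_0$, $R>0$, $\alpha\in(0,1)$ and $\eta,\varepsilon\in(0,1]$. Set $k=0$ and

$$h=\frac{\eta\varepsilon R}{30},\quad \mu=\Big(\frac{\eta^2\varepsilon}{240}\Big)^{1/\alpha},\quad N=\Big\lceil\frac1{2\mu}\ln\Big(1+\frac{400}{\eta\varepsilon}\Big)\Big\rceil. \tag{4}$$

*Step 2 (Direction):* Call the oracle at $x_k$ to obtain $u_k$.

*Step 3 (Update):* With $a_j=\int_j^{j+1}\kappa$, compute

$$x_{k+1}=x_0-h\sum_{j=0}^{k}a_{k-j}u_j .$$

Increase $k$ by one. If $k<N$, return to Step 2.

*Step 4 (Output):* Return $\bar x=\sum_{k<N}p_kx_k$, where $p_k=e^{2\mu k}/\sum_{j<N}e^{2\mu j}$.

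For the analysis we pass a curve through the iterates. Let $u(t)=u_k$ on $[k,k+1)$ for $0\le k<N$, and let $u(t)=0$ elsewhere. Put

$$z=-h\,\kappa*u,\qquad x(t)=x_0+z(t),$$

so that $x(k)=x_k$. Fix a zero $x^*$ of $F$. Let $y(t)=x(t)-x^*$ for $t\ge0$ and $y(t)=0$ for $t<0$. Define

$$\mathcal Dy(t)=\mu^\alpha y(t)+\int_0^\infty\ell(\tau)e^{-\mu\tau}\big(y(t)-y(t-\tau)\big)\,d\tau,$$

$$\sigma(t)=\mu^\alpha+\int_t^\infty\ell(\tau)e^{-\mu\tau}\,d\tau .$$

**Proposition 2:** For all real $s$ and $t$,

$$\|z(t)\|\le h\mu^{-\alpha}=8R/\eta,\qquad \|x(t)-x(s)\|\le3h|t-s|^\alpha. \tag{5}$$

The function $\ell(|t-s|)\|x(t)-x(s)\|$ is integrable on $\mathbb R^2$. For almost every $t>0$,

$$\mathcal Dy(t)=-hu(t)+\sigma(t)(x_0-x^*). \tag{6}$$

*Proof:* The first bound follows from $\int\kappa=\mu^{-\alpha}$. Since $\kappa$ decreases on $(0,\infty)$, for $\delta>0$ we have

$$\int_{\mathbb R}|\kappa(\tau+\delta)-\kappa(\tau)|\,d\tau=2\int_0^\delta\kappa\le\frac{2\delta^\alpha}{\Gamma(1+\alpha)}\le3\delta^\alpha .$$

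This gives the second bound.

The function $z$ is absolutely continuous, and $z'$ is a finite combination of translates of $\kappa$. Hence $z$ and $z'$ are integrable, and $\int\|z(t)-z(t-\tau)\|\,dt=O(\min\{\tau,1\})$. The integrability claim follows.

By Fubini's theorem and (3), the Fourier transform of $\mathcal Dz$ is $(\mu+i\xi)^\alpha\widehat z=-h\widehat u$. Finally, $\mathcal D\mathbf 1_{[0,\infty)}=\sigma$ on $(0,\infty)$, which gives (6). $\square$

## III. CONVERGENCE ANALYSIS

The following assumption is in force for the rest of the paper. In this section $\Omega=\mathbb R^n$.

**Assumption 3:** For all $x,x'\in\mathbb R^n$,

$$\langle F(x)-F(x'),x-x'\rangle\ge0,\qquad \|F(x)-F(x')\|\le L\|x-x'\|.$$

Moreover $x_0\in\Omega$, and (1) has a solution $x^*$ with $\|x_0-x^*\|\le R$.

Write $f(t)=F(x(t))$ and $r(t)=\|f(t)\|$. For bounded measurable $v:\mathbb R\to\mathbb R^n$ and $w:\mathbb R\to\mathbb R$, define

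$$\mathcal B(v,w)=\iint\operatorname{sgn}(t-s)\,\ell(|t-s|)\,\langle v(t),x(s)-x(t)\rangle\,w(s)\,ds\,dt .$$

The integral converges absolutely by Proposition 2.

**Lemma 4:** There is an absolute constant $C_0\ge2$ such that, for $\alpha\le1/2$ and all bounded, compactly supported $v$ and $w$,

$$|\mathcal B(v,w)|\le C_0\,\alpha h\,\|v\|_2\|w\|_2 .$$

Lemma 4 is proved in Section VI. It uses nothing about the oracle except $\|u(t)\|\le1$. The next lemma turns it into an estimate that is linear in the hidden lengths, however irregular they are.

**Lemma 5:** If $\alpha\le1/2$, then

$$-\int_0^Ne^{2\mu t}\langle f,\mathcal Dy\rangle\,dt\le\frac{C_0\alpha h}{2}\int_0^Ne^{2\mu t}r\,dt. \tag{7}$$

*Proof:* Put $b(t,s)=\langle f(t),x(s)-x(t)\rangle$. By the definition of $\mathcal D$,

$$-\langle f(t),\mathcal Dy(t)\rangle=-\sigma(t)\langle f(t),y(t)\rangle+\int_0^t\ell(t-s)e^{-\mu(t-s)}b(t,s)\,ds .$$

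Monotonicity gives $\langle f,y\rangle\ge0$. So the left side of (7) is at most

$$I=\iint_{0<s<t<N}\ell(t-s)e^{\mu(t+s)}b(t,s)\,ds\,dt .$$

Let $\chi(t,s)=r(s)/(r(t)+r(s))$, with value $1/2$ if both lengths vanish. Then $\chi(t,s)+\chi(s,t)=1$. Monotonicity also gives $b(t,s)\le-b(s,t)$, and therefore

$$b(t,s)\le\chi(t,s)b(t,s)-\chi(s,t)b(s,t).$$

Insert this in $I$ and exchange the names $s,t$ in the second term. We obtain

$$I\le\iint_{[0,N]^2}\operatorname{sgn}(t-s)\,\ell(|t-s|)\,e^{\mu(t+s)}\chi(t,s)\,b(t,s)\,ds\,dt. \tag{8}$$

The variables in $\chi$ can be separated, because

$$\chi(t,s)f(t)=\int_0^\infty f(t)e^{-\lambda r(t)}\,r(s)e^{-\lambda r(s)}\,d\lambda .$$

Set $v_\lambda(t)=\mathbf 1_{[0,N]}(t)e^{\mu t-\lambda r(t)}f(t)$ and $w_\lambda(t)=\|v_\lambda(t)\|$. By Proposition 2 and Fubini's theorem, the right side of (8) equals $\int_0^\infty\mathcal B(v_\lambda,w_\lambda)\,d\lambda$. Lemma 4 bounds it by

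$$C_0\alpha h\int_0^Ne^{2\mu t}\int_0^\infty r^2e^{-2\lambda r}\,d\lambda\,dt=\frac{C_0\alpha h}2\int_0^Ne^{2\mu t}r\,dt .\qquad\square$$

For affine maps there is a more precise estimate.

**Lemma 6:** If $F$ is affine, then for every $\alpha\in(0,1)$,

$$-\int_0^Ne^{2\mu t}\langle f,\mathcal Dy\rangle\,dt\le\sin\frac{\pi\alpha}2\int_0^Ne^{2\mu t}r\,\|\mathcal Dy\|\,dt .$$

**Theorem 7:** Run Algorithm FMD with a $\varphi$-oracle in one of the following two cases:

(a) $\alpha=(\cos\varphi)/C_0$ and $\eta=(\cos\varphi)/2$;

(b) $F$ is affine, $0<\alpha<\alpha_\varphi$ and $\eta=\cos\varphi-\sin(\pi\alpha/2)$.

Then

$$\sum_{k<N}p_k\|F(x_k)\|\le\varepsilon LR. \tag{9}$$

**Theorem 8:** Let $\Omega=\mathbb R^n$ and $\varepsilon\in(0,1]$. With suitable parameters, Algorithm FMD returns $\bar x$ with $\|F(\bar x)\|\le\varepsilon LR$ after at most

$$\Big(\frac{2}{\varepsilon\cos\varphi}\Big)^{C/\cos\varphi}$$

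calls to a $\varphi$-oracle. If $F$ is affine, then $K_\varphi\,\varepsilon^{-\pi/(\pi-2\varphi)}\big(\ln(e/\varepsilon)\big)^{K_\varphi}$ calls suffice, where $K_\varphi$ depends only on $\varphi$.

Lemma 6 and Theorems 7 and 8 are proved in Section VI.

## IV. LOWER BOUNDS AND APPLICATION

The lower bounds apply to all adaptive randomized methods. A method knows $n$, $L$, $R$, $\varphi$ and $\Omega$, may call the oracle anywhere, and returns a point $\hat x\in\Omega$. Theorems 9 and 11 are proved in Section VI.

### A. UNCONSTRAINED EQUATIONS

**Theorem 9:** Let $0\le\varphi<\pi/2$ and $N\ge1$. There is a dimension $n\le16(N+2)^3$ with the following property. For every method that makes $N$ calls, there are an affine $F$ satisfying Assumption 3 with $\Omega=\mathbb R^n$ and a $\varphi$-oracle such that

$$\mathbb E\|F(\hat x)\|\ge\frac{LR}{7\,(2N+4)^{\alpha_\varphi}} .$$

This remains true if each call also reveals $\|F(x)\|$.

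Let $N_\varphi(\varepsilon)$ be the least number of calls that guarantees $\mathbb E\|F(\hat x)\|\le\varepsilon LR$ in every dimension when $\Omega=\mathbb R^n$. Define

$$p(\varphi)=\limsup_{\varepsilon\to0}\frac{\ln N_\varphi(\varepsilon)}{\ln(1/\varepsilon)} .$$

Since $\cos\varphi=\sin(\pi\alpha_\varphi/2)\ge\alpha_\varphi$, Theorems 8 and 9 give the following.

**Corollary 10:** For every $\varphi\in[0,\pi/2)$,

$$\frac1{\cos\varphi}\le\frac{\pi}{\pi-2\varphi}\le p(\varphi)\le\frac C{\cos\varphi}.$$

On the class of affine monotone maps, the exponent equals $\pi/(\pi-2\varphi)$.

### B. EQUATIONS WITH CONVEX CONSTRAINTS

**Theorem 11:** Let $0<\varphi<\pi/2$.

(a) Let $\Omega$ be closed and convex, and let $\varepsilon\ge12\sin\varphi$. A deterministic projection method finds $\hat x\in\Omega$ with $\|F(\hat x)\|\le\varepsilon LR$ in at most $128\varepsilon^{-2}+2$ calls.

(b) For every $n\ge3$ there are a half-space $\Omega$ and a point $x_0\in\Omega$ with the following property. If a method makes $N$ calls and

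$$N+1\le\tfrac14\exp\big((n-1)\sin^2\varphi/32\big),$$

then $\mathbb E\|F(\hat x)\|\ge LR(\sin\varphi)/10$ for some $F$ satisfying Assumption 3 and some $\varphi$-oracle. The map $F$ can be taken linear and symmetric.

Thus, in the constrained setting of [1], an angle test followed by a projection step attains the best dimension-free accuracy up to an absolute factor.

### C. APPLICATION TO STRONGLY MONOTONE EQUATIONS

**Corollary 12:** Let $\Omega=\mathbb R^n$, and let $F$ be $m$-strongly monotone with $L/m$ known. For $\varepsilon\in(0,1)$, a deterministic method finds a point within distance $\varepsilon R$ of $x^*$ using at most

$$\Big(\frac{4L}{m\cos\varphi}\Big)^{C/\cos\varphi}\big\lceil\log_2(1/\varepsilon)\big\rceil$$

calls to a $\varphi$-oracle.

*Proof:* Apply Theorem 8 with tolerance $m/(2L)$. Then $\|\bar x-x^*\|\le\|F(\bar x)\|/m\le R/2$. Restart from $\bar x$ with radius $R/2$, and repeat. $\square$

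Normalizing an evaluation with relative error $\delta<1$ gives an $(\arcsin\delta)$-oracle. For strongly monotone maps, a subclass of those treated in [9], linear convergence is therefore possible for every $\delta<1$ and every condition number. This holds even if each evaluation is also multiplied by an arbitrary unknown positive number.

## V. CONCLUSION

Unconstrained Lipschitz monotone equations can be solved from directions with any fixed acute angular error, using a number of calls that is polynomial in $1/\varepsilon$ and independent of the dimension. We determined the exponent exactly for affine maps and up to an absolute factor in general. We have not determined whether $p(\varphi)=\pi/(\pi-2\varphi)$ also holds for non-linear maps. With convex constraints, the dimension-free accuracy is limited to order $\sin\varphi$. Our bounds count oracle calls only. Algorithm FMD stores all past directions, and we make no claim about its practical speed.

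## VI. PROOFS OF THE MAIN RESULTS

### A. A PROOF OF LEMMA 4

We use two classical facts [19, Chs. I–II]. First, the Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^2(\mathbb R)$. Second, Carleson's lemma states the following. If a measure $\nu$ on $\mathbb R\times(0,\infty)$ satisfies $\nu(I\times(0,|I|])\le K|I|$ for every interval $I$, then

$$\int|G|^2\,d\nu\le CK\int_{\mathbb R}\ \sup_{(t',\rho):\,|t'-t|<\rho}|G(t',\rho)|^2\,dt. \tag{10}$$

*Step 1 (Reduction).* Fix an even Schwartz function $\psi$ with $\widehat\psi=1$ on $[-1,1]$ and $\widehat\psi=0$ outside $[-2,2]$. Let $S_j$ have Fourier multiplier $\widehat\psi(2^{-j}\xi)$, and put

$$\Delta_j=S_j-S_{j-1},\qquad \widetilde\Delta_j=S_{j+3}-S_{j-4}.$$

The multiplier of $\widetilde\Delta_j$ is $\vartheta(2^{-j}\xi)$, where $\vartheta$ equals $1$ on $\{1/8\le|\xi|\le8\}$ and vanishes outside $\{1/16\le|\xi|\le16\}$.

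The functions $(S_m-S_{-m})v$ are uniformly bounded and converge to $v$ almost everywhere and in $L^2$. The same holds for $w$. By Proposition 2 and dominated convergence, we may assume that $v$ and $w$ are Schwartz functions whose spectra are compact and avoid $0$.

Let $H$ be the Hilbert transform and let $\Lambda$ have multiplier $|\xi|^\alpha$. Put $A=H\Lambda$. By (3), principal value convolution with $\operatorname{sgn}(\tau)\ell(|\tau|)$ has multiplier $(-i\xi)^\alpha-(i\xi)^\alpha$, so it equals $2\sin(\pi\alpha/2)A$. Restrict the integral defining $\mathcal B$ to $|t-s|>\delta$ and let $\delta\to0$. This gives

$$\mathcal B(v,w)=-2\sin\frac{\pi\alpha}2\,\mathcal B_0(v,w),\qquad \mathcal B_0(v,w)=\int\langle z,(Av)w+v\,Aw\rangle\,dt .$$

It suffices to prove $|\mathcal B_0(v,w)|\le Ch\|v\|_2\|w\|_2$. We use the finite decomposition

$$\mathcal B_0(v,w)=\sum_j\mathcal B_0(\Delta_jv,S_{j-3}w)+\sum_j\mathcal B_0(S_{j-3}v,\Delta_jw)+\sum_{|j-l|\le2}\mathcal B_0(\Delta_jv,\Delta_lw). \tag{11}$$

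*Step 2 (A Carleson measure).* Put $U_j=h^{-1}2^{j\alpha}\widetilde\Delta_jz$. Then $U_j=-\psi_j*u$, where

$$\widehat\psi_j(2^j\xi)=\vartheta(\xi)\,(i\xi+2^{-j}\mu)^{-\alpha}.$$

The right side and its first two derivatives are bounded uniformly in $j$, $\alpha$ and $\mu$. Hence

$$|\psi_j(t)|\le C2^j(1+2^j|t|)^{-2},\qquad \sum_j|\widehat\psi_j|^2\le C.$$

Given an interval $I$, split $u$ into its parts inside and outside the concentric interval $3I$. By Plancherel's theorem, the inner part contributes at most $C|I|$ to $\sum_j\int\|U_j\|^2$. For $t\in I$, the outer part contributes at most $C2^{-j}/|I|$ to $\|U_j(t)\|$. Therefore

$$\sum_{2^{-j}\le|I|}\int_I\|U_j\|^2\,dt\le C|I|. \tag{12}$$

*Step 3 (Low frequencies).* Taking real parts in (3) gives

$$\Lambda\psi(t)=\frac1{2\cos(\pi\alpha/2)}\int_0^\infty\ell(\tau)\big(2\psi(t)-\psi(t-\tau)-\psi(t+\tau)\big)\,d\tau .$$

Here $\ell(\tau)\le\alpha\tau^{-1-\alpha}$ and $\alpha\le1/2$. Use Taylor's formula for $\tau\le1$, and estimate the three terms separately for $\tau>1$. This yields

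$$|\Lambda\psi(t)|\le C\big[(1+|t|)^{-2}+\alpha(1+|t|)^{-1-\alpha}\big].$$

This majorant decreases in $|t|$ and changes by a bounded factor under shifts of length at most one. Its integral is bounded uniformly in $\alpha$. So, for scalar or vector $g$ and $|t'-t|<2^{-j}$,

$$\|S_{j-3}g(t')\|\le C\,\mathcal M(\|g\|)(t),\qquad \|2^{-j\alpha}AS_{j-3}g(t')\|\le C\,\mathcal M(\|Hg\|)(t).$$

Apply (10) to the measure $\sum_j\|U_j(t)\|^2dt\otimes\delta_{2^{-j}}$, using (12) and $\|Hg\|_2=\|g\|_2$. We get

$$\sum_j\int\|U_j\|^2\big(\|S_{j-3}g\|^2+\|2^{-j\alpha}AS_{j-3}g\|^2\big)\,dt\le C\|g\|_2^2. \tag{13}$$

In the first sum of (11), the function paired with $z$ has spectrum in $\{2^{j-2}\le|\xi|\le2^{j+2}\}$. We may therefore replace $z$ by $\widetilde\Delta_jz$, and the sum becomes

$$h\sum_j\int\big\langle U_j,\ (2^{-j\alpha}A\Delta_jv)\,S_{j-3}w+\Delta_jv\,(2^{-j\alpha}AS_{j-3}w)\big\rangle\,dt .$$

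By Plancherel's theorem,

$$\sum_j\big(\|2^{-j\alpha}A\Delta_jv\|_2^2+\|\Delta_jv\|_2^2\big)\le C\|v\|_2^2 .$$

The Cauchy–Schwarz inequality and (13) with $g=w$ now bound the first sum by $Ch\|v\|_2\|w\|_2$. The second sum of (11) is bounded in the same way, with $g=v$.

*Step 4 (Comparable frequencies).* Let $|j-l|\le2$. On $\Delta_jv$ and $\Delta_lw$, the operator $A$ acts as convolution with the odd kernel $k_j(\tau)=2^{j(1+\alpha)}k_0(2^j\tau)$, where

$$\widehat k_0(\xi)=-i\operatorname{sgn}(\xi)|\xi|^\alpha\vartheta(\xi).$$

In particular $|k_0(\tau)|\le C(1+|\tau|)^{-3}$. Since $k_j$ is odd,

$$\mathcal B_0(\Delta_jv,\Delta_lw)=\iint k_j(t-s)\,\langle\Delta_jv(t),z(t)-z(s)\rangle\,\Delta_lw(s)\,ds\,dt .$$

By (5) and Young's inequality, its absolute value is at most

$$3h\int|k_j(\tau)||\tau|^\alpha d\tau\ \|\Delta_jv\|_2\|\Delta_lw\|_2\le Ch\|\Delta_jv\|_2\|\Delta_lw\|_2 .$$

Summing over $|j-l|\le2$ gives at most $Ch\|v\|_2\|w\|_2$. No constant in this proof depends on $n$, $N$, $\mu$ or $\alpha$. $\square$

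### B. A PROOF OF LEMMA 6

Write $F(x)=J(x-x^*)$, where $J+J^T\succeq0$, and let $\theta=\pi\alpha/2$. Put $Y(t)=\mathbf 1_{[0,N]}(t)e^{\mu t}y(t)$. By (3), for almost every $t\in(0,N)$,

$$G(t):=e^{\mu t}\mathcal Dy(t)=\int_0^\infty\ell(\tau)\big(Y(t)-Y(t-\tau)\big)\,d\tau .$$

Let $M=\int_0^NG\,Y^T\,dt$. For $c\in\mathbb C^n$, the function $g=c^*Y$ has compact support and bounded variation, so $\widehat g(\xi)=O(1/(1+|\xi|))$. The theorems of Plancherel and Fubini give

$$c^*Mc=\frac1{2\pi}\int(i\xi)^\alpha|\widehat g(\xi)|^2\,d\xi .$$

This number lies in the closed sector $\{|\arg|\le\theta\}$.

We now use a known property of the polar decomposition [20], and include the argument. For $\delta>0$, write the invertible matrix $M+\delta I$ as $U_\delta P_\delta$, with $U_\delta$ orthogonal and $P_\delta\succ0$. If $U_\delta c=\lambda c$ with $c\neq0$, then $c^*(M+\delta I)c=\lambda\,c^*P_\delta c$, so $|\arg\lambda|\le\theta$. Letting $\delta\to0$ along a subsequence gives $M=UP$, where $P\succeq0$ and $U$ is orthogonal with all eigenvalues on this arc. Consequently,

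$$\|I-\cos\theta\,U^T\|\le\sin\theta,\qquad \int_0^N\langle JY,U^TG\rangle\,dt=\operatorname{tr}(J^TP)\ge0 .$$

It follows that

$$-\int_0^N\langle JY,G\rangle\,dt\le-\int_0^N\langle JY,(I-\cos\theta\,U^T)G\rangle\,dt\le\sin\theta\int_0^N\|JY\|\|G\|\,dt .$$

This is the claim, since $JY=e^{\mu t}f$ on $[0,N]$. $\square$

### C. A PROOF OF THEOREM 7

Let $\omega(t)=e^{2\mu t}$ and $\beta=\cos\varphi-\eta\in(0,1)$. Integrals without limits are over $[0,N]$. Lemma 5 in case (a), and Lemma 6 together with (6) in case (b), give

$$-\int\omega\langle f,\mathcal Dy\rangle\le\beta\int\omega\,r\,(h+R\sigma). \tag{14}$$

For $t\in[k,k+1)$, (5) yields $\|f(t)-F(x_k)\|\le3Lh$. By (2),

$$\langle f(t),u(t)\rangle\ge r(t)\cos\varphi-6Lh .$$

Substituting (6) in the left side of (14), we obtain

$$\eta h\int\omega r\le6Lh^2\int\omega+2R\int\omega\sigma r. \tag{15}$$

We have $\sigma(t)\le\mu^\alpha+t^{-\alpha}/\Gamma(1-\alpha)$ and $\mu^\alpha=\eta h/(8R)$. For $t\ge1/\mu$, this gives $2R\sigma(t)\le\eta h/2$. On $[0,1/\mu]$ we use

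$$\omega\le e^2,\qquad r\le9LR/\eta,\qquad \int_0^{1/\mu}\sigma\le3\mu^{\alpha-1},$$

where the bound on $r$ comes from (5). So this interval contributes at most $50LRh/\mu$ to the last term of (15).

Since $\int\omega=(e^{2\mu N}-1)/(2\mu)$, we conclude that

$$\frac{\int\omega r}{\int\omega}\le\frac{12Lh}\eta+\frac{200LR}{\eta(e^{2\mu N}-1)} .$$

Finally, $p_k=\int_k^{k+1}\omega\big/\int\omega$. Hence, by (4),

$$\sum_{k<N}p_k\|F(x_k)\|\le\frac{15Lh}\eta+\frac{200LR}{\eta(e^{2\mu N}-1)}\le\varepsilon LR .\qquad\square$$

### D. A PROOF OF THEOREM 8

Run case (a) of Theorem 7 with tolerance $\varepsilon_1=\eta\varepsilon^2/96$. Put $\rho=8R/\eta$, $g=F(\bar x)$ and $x'=\bar x-g/(2L)$. By (5), $\|g\|\le2L\rho$ and $\|x_k-x'\|\le3\rho$. Lipschitz continuity, monotonicity and (9) give

$$\frac{\|g\|^2}{4L}\le\langle F(x'),\bar x-x'\rangle\le\sum_{k<N}p_k\langle F(x_k),x_k-x'\rangle\le3\rho\,\varepsilon_1LR .$$

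Thus $\|g\|\le\varepsilon LR$. The bound on the number of calls follows from (4), with $1/\alpha=C_0/\cos\varphi$.

If $F$ is affine, then $\|F(\bar x)\|\le\sum p_k\|F(x_k)\|$, so (9) applies directly. Use case (b) with

$$\alpha=\alpha_\varphi-\gamma,\qquad \gamma=\frac{\alpha_\varphi}{2\ln(e/\varepsilon)} .$$

Then $\eta\ge1-\cos(\pi\gamma/2)\ge\gamma^2$ and

$$\frac1\alpha\le\frac1{\alpha_\varphi}+\frac1{\alpha_\varphi\ln(e/\varepsilon)} .$$

Substitution in (4) gives the second claim. $\square$

### E. A PROOF OF THEOREM 9

By scaling and translation, let $L=R=1$ and $x_0=0$. Write $\alpha=\alpha_\varphi$ and $d=N+2$. Let $\mathcal Q$ be the set of real polynomials $q$ of degree at most $d-1$ with $q(0)=1$, and let

$$\Sigma=\{\rho e^{i\gamma}:\ 0\le\rho\le1,\ |\gamma|\le\pi/2+\varphi\}.$$

*Step 1 (A polynomial inequality).* For $|w|\ge1$, put $\Psi(w)=-2^{-\alpha}w(1-1/w)^\alpha$. For $0<t<2\pi$, the point $\Psi(e^{it})$ has modulus at most $1$ and argument $(t-\pi)(1-\alpha/2)$. Hence $\Psi$ maps the unit circle into $\Sigma$.

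Take $q\in\mathcal Q$, and let $E(q)=\max_{\zeta\in\Sigma}|\zeta q(\zeta)|$. The maximum principle on $|w|\ge1$ gives

$$|\Psi(w)\,q(\Psi(w))|\le E(q)|w|^d .$$

On the circle $|w|=1+1/d$ we have $|\Psi(w)|\ge(2d)^{-\alpha}$, and so $|q(\Psi(w))|\le e(2d)^\alpha E(q)$. The image of this circle winds once around $0$. Since $q(0)=1$, a second use of the maximum principle gives

$$E(q)\ge E_0:=e^{-1}(2d)^{-\alpha}.$$

Let $q_*$ minimize $E$ on the affine space $\mathcal Q$, which has dimension $d-1$. By optimality, $0$ is a convex combination of the gradients at $q_*$ of the functions $q\mapsto|\zeta q(\zeta)|^2$, taken at points $\zeta$ where the maximum is attained. By Carathéodory's theorem, at most $d$ points $\zeta_j$ are needed. Call their weights $\nu_j$. Then $q_*$ also minimizes the convex function on the left side of the following inequality, and hence

$$\sum_j\nu_j|\zeta_jq(\zeta_j)|^2\ge E_0^2\qquad(q\in\mathcal Q). \tag{16}$$

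*Step 2 (The instances).* Write $\zeta_j=\rho_je^{i\gamma_j}$, and choose $\gamma_j'$ with $|\gamma_j'|\le\varphi$ and $|\gamma_j-\gamma_j'|\le\pi/2$. Identify complex numbers with real $2\times2$ matrices. Let $B$ be the direct sum of $m=8(N+1)^2$ copies of $\operatorname{diag}(\zeta_j)$, and let $Q$ be the direct sum of $m$ copies of $\operatorname{diag}(e^{i\gamma_j'})$. Their dimension $n$ satisfies $2m\le n\le2dm$.

Let $x^\sharp$ be the unit vector with blocks $(\sqrt{\nu_j},0)$ in the first copy and zeros elsewhere. Put $b=Bx^\sharp$. By (16),

$$\|q(B)b\|\ge E_0\qquad(q\in\mathcal Q). \tag{17}$$

For an orthogonal matrix $V$, define

$$F_V(x)=VQ^T(BV^Tx-b),\qquad G_V(x)=V(BV^Tx-b).$$

The map $F_V$ is monotone and $1$-Lipschitz, and it vanishes at $Vx^\sharp$. Moreover $\|G_V\|=\|F_V\|$ and $\langle G_V,F_V\rangle\ge\cos\varphi\,\|F_V\|^2$. So normalizing $G_V$ gives a $\varphi$-oracle. We allow the method to see $G_V$ itself.

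*Step 3 (Sampling $V$ during the run).* Fix the random bits of the method. Let $w_0,\dots,w_{N-1}$ be its query points and let $w_N=\hat x$. Take independent standard Gaussian vectors $g_0,\dots,g_N$, and define

$$\mathcal S_0=\operatorname{span}\{b\},\quad \mathcal T_k=\mathcal S_k+\operatorname{span}\{g_k\},\quad \mathcal S_{k+1}=\mathcal T_k+B\mathcal T_k .$$

For $k\le N$ we have $\dim\mathcal S_k\le(k+1)^2<n$.

First choose $V$ on $\mathcal S_0$ uniformly at random. Suppose that $V$ has been chosen on $\mathcal S_k$ and that $w_k$ is determined. Let $w'$ be the normalized component of $w_k$ orthogonal to $V\mathcal S_k$. If this component vanishes, let $w'$ be any unit vector orthogonal to $V\mathcal S_k$. Let $V$ send the normalized component of $g_k$ orthogonal to $\mathcal S_k$ to $w'$. Then $V^Tw_k\in\mathcal T_k$.

If $k<N$, extend $V$ uniformly at random to $\mathcal S_{k+1}$. This determines $G_V(w_k)$ and therefore $w_{k+1}$. If $k=N$, extend $V$ uniformly at random to $\mathbb R^n$.

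Under Haar measure conditioned on $V|_{\mathcal S_k}$, the vector $V^Tw'$ is uniform on the unit sphere of $\mathcal S_k^\perp$. Thus each step samples a part of $V$ from its conditional Haar law, and the resulting $V$ is Haar distributed.

Since $V^T\hat x\in\mathcal T_N$, there are $q\in\mathcal Q$ and

$$g\in Z:=\operatorname{span}\{B^ig_j:\ 1\le i\le N+1,\ 0\le j\le N\}$$

such that $\|F_V(\hat x)\|=\|g-q(B)b\|$.

*Step 4 (Conclusion).* Let $\Pi$ be the orthogonal projector onto the first copy, and let $P_Z$ be the orthogonal projector onto $Z$. The law of $Z$ is invariant under permutations of the copies. Hence

$$\mathbb E\operatorname{tr}(\Pi P_Z)=\frac{\mathbb E\dim Z}m\le\frac18 .$$

By Markov's inequality, with probability at least $1/2$ we have $\|\Pi P_Z\|^2\le\operatorname{tr}(\Pi P_Z)\le1/4$. The vector $q(B)b$ lies in the first copy. On this event, therefore, $|\langle g,q(B)b\rangle|\le\frac12\|g\|\|q(B)b\|$, and (17) gives

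$$\|g-q(B)b\|\ge\frac{\sqrt3}2E_0 .$$

So the expected residual is at least $\sqrt3E_0/4>(2d)^{-\alpha}/7$. Averaging over the random bits and then fixing a suitable $V$ proves the theorem. $\square$

### F. A PROOF OF THEOREM 11

*(a)* If $\varepsilon\ge1$, return $x_0$. Otherwise $\sin\varphi<1/12$, so $\varphi<\pi/12$. Put $h=\varepsilon R/2$. At $x_k\in\Omega$, obtain the answer $u$, and then obtain the answer $u'$ at $z_k=x_k-hu$. If $\langle u,u'\rangle<1/2$, return $x_k$. Otherwise set

$$x_{k+1}=P_\Omega\big(x_k-\tfrac h4u'\big),$$

where $P_\Omega$ is the Euclidean projection onto $\Omega$.

If $\|F(x_k)\|>2Lh$, the angle between $F(x_k)$ and $F(z_k)$ is at most $\pi/6$. The angle between $u$ and $u'$ is then at most $\pi/3$, and the method does not stop. Hence the returned point has residual at most $2Lh=\varepsilon LR$.

Suppose that the method does not stop at $x_k$ and that $\|x_k-x^*\|\le R$. Then $F(z_k)\ne0$. From $\langle F(z_k),z_k-x^*\rangle\ge0$ and (2), we get

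$$\langle u',z_k-x^*\rangle\ge-\sin\varphi\,\|z_k-x^*\|\ge-\tfrac32R\sin\varphi\ge-\tfrac h4 .$$

Therefore $\langle u',x_k-x^*\rangle\ge h/4$. Since $P_\Omega$ is non-expansive,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-h^2/16 .$$

By induction, at most $64\varepsilon^{-2}$ iterations precede the stopping one. Each iteration uses two calls.

*(b)* By scaling, let $L=R=1$. Put $s=(\sin\varphi)/4$ and

$$\Omega=\{x:\langle x,e_1\rangle\ge s\},\qquad x_0=se_1 .$$

Let $w$ be uniform on the unit sphere of $e_1^\perp$, and define

$$x^*=se_1+\sqrt{1-s^2}\,w,\qquad F(x)=x-\langle x,x^*\rangle x^* .$$

Assumption 3 holds.

Call $x$ *typical* if $|\langle x,w\rangle|\le s\|x\|$. For such $x$ we have $|\langle x,x^*\rangle|\le\frac12\sin\varphi\,\|x\|$, so

$$\|F(x)\|\ge\max\{\cos\varphi,\sqrt3/2\}\,\|x\| .$$

Since $\langle x,F(x)\rangle=\|F(x)\|^2$, the vector $x/\|x\|$ satisfies (2) at every typical $x\ne0$. Let the oracle return this vector at such points. Elsewhere let it return the exact direction, or $0$ at a zero of $F$.

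Fix the random bits, and run the method with the answer $x/\|x\|$ at every $x\neq0$ and the answer $0$ at the origin. The resulting $N$ queries and the output do not depend on $w$. By the spherical cap bound [21, Lemma 2.2], each of these points fails to be typical with probability at most $2e^{-(n-1)s^2/2}$. So all of them are typical with probability at least $1/2$.

On that event, this run is the true run. Its output lies in $\Omega$, and hence

$$\|F(\hat x)\|\ge\frac{\sqrt3}2\|\hat x\|\ge\frac{\sqrt3}2s .$$

The expected residual is therefore at least $\sqrt3(\sin\varphi)/16>(\sin\varphi)/10$. Averaging over the random bits and then fixing a suitable $w$ completes the proof. $\square$
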